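\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\ep}{\epsilon}
\newcommand{\tP}{\widetilde P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mass}{mass}

\title{The Computational Cost of the Exponential Mechanism for Functional PCA with a Gaussian Process Base Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awan, Kenney, Reimherr and Slavkovi\'c (2019) release $k$ functional principal components under $\ep$-Differential Privacy by running the exponential mechanism over the span of $k$ draws from a Gaussian process. We determine the worst-case cost of sampling this mechanism. Fix any $\ep>0$ and any trace class covariance whose eigenvalues are efficiently computable and decay no faster than a polynomial. On the positive side, we sample the mechanism to accuracy $\delta$ in time $(|X|/\delta)^{O(k^2)}$, where $|X|$ is the size of the database. On the negative side, we show that the exponent $k^2$ is optimal under the randomized Exponential Time Hypothesis: no algorithm running in time $f(k)|X|^{o(k^2)}$ can come within $1/(4k^2)$ of a true draw with probability $1/2$ on every database. When $k$ is part of the input, this task is NP-hard. Both lower bounds hold for each such covariance separately, including that of Brownian motion.
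\end{abstract}

\section{Introduction}

Curves, images and shapes carry detailed information about the people they are measured on, and \emph{Differential Privacy} (DP) \citep{Dwork2006} gives a way to summarize such data with a formal guarantee. The guarantee belongs to a family of probability distributions, one for each possible database. A curator who relies on it needs a program that draws from those distributions, whichever database it is given.

This requirement is most demanding for the \emph{exponential mechanism} \citep{McSherry2007}, which specifies its output only through an unnormalized density against a base measure. In infinite dimensions there is no uniform base measure, and \citet{Awan2019} proposed Gaussian processes in its place. Their main application is functional principal component analysis (FPCA). Let $\nu_\Sigma$ be the law of the projection onto the span of $k$ independent $N(0,\Sigma)$ functions. Given records $X_1,\dots,X_n$ in the unit ball of a Hilbert space, they release a projection $\tP$ drawn from
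\begin{equation}\label{eq:mech}
\mu_X(dP)\ \propto\ \exp\Big\{\frac\ep2\sum_{i=1}^n\|PX_i\|^2\Big\}\,\nu_\Sigma(dP).
\end{equation}
Each ingredient is easy on its own. An eigendecomposition maximizes the objective, and $k$ Gaussian draws sample the base measure.

In this paper we show that the combination is hard, and we find how hard. Let $\Sigma$ be any fixed covariance whose eigenvalues are efficiently computable and decay at most polynomially. Then \eqref{eq:mech} can be sampled to inverse polynomial accuracy in time $|X|^{O(k^2)}$, where $|X|$ is the length of the input. Under the randomized Exponential Time Hypothesis, no $o(k^2)$ exponent is possible in the worst case, even for a crude approximation. Unless $\mathrm{NP}=\mathrm{RP}$, no sampler is polynomial in both $|X|$ and $k$. Changing the process within this class does not help, since the lower bounds hold for each $\Sigma$ separately.

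The proof rests on two observations. First, when the leading sample eigenvalues are nearly tied, the base measure does not wash out as $n$ grows. Its infinitely many remaining coordinates add a convex quadratic function of $P$ to the objective, and this function has the same form for every $\Sigma$. Second, maximizing the resulting objective amounts to finding $k$ orthogonal eigenvectors of a nonsymmetric matrix. Nearly all of the $\binom k2$ orthogonality relations can be made to carry a quadratic equation of our choice. As a result, one draw of rank $k$ reveals an independent set of about $k^2/8$ vertices in any graph that has one.

\medskip
{\bfseries Related Work: }
The mechanism \eqref{eq:mech} is that of Theorem 4.1 in \citet{Awan2019}. For computation, their Section 5 truncates the basis and conditions the Gaussian draws to be orthonormal. This gives a matrix Bingham law, to which they apply the Gibbs sampler of \citet{Hoff2009}. That law is also private, but it is not \eqref{eq:mech}; see Remark \ref{rem:bingham}. In finite dimensions $\nu_\Sigma$ comes from the matrix angular central Gaussian distribution of \citet{Chikuse1990}, which \citet{Jauch2021} use as a prior for Bayesian FPCA. We know of no earlier complexity bounds for \eqref{eq:mech}.

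With the uniform base measure in finite dimensions, the mechanism is due to \citet{Chaudhuri2013}; see also \citet{Kapralov2013}. It has efficient samplers for $k=1$ \citep{Ge2021,Power2026}, and its complex analogue has one for every $k$ \citep{Leake2021}. \citet{Yun2025} give a sampler that is asymptotically accurate for fixed $k$ in a high dimensional limit. A different line of work, beginning with \citet{Dwork2009}, uses cryptographic assumptions to show that certain tasks, such as generating synthetic data, have no efficient private algorithm at all. Our bounds concern a specific mechanism.

\citet{Lai2024} show that optimizing a general quadratic function over the Grassmannian is NP-hard, already for $k=1$. That result does not apply here, because our objective is linear and the base measure supplies only a very restricted quadratic term. Systems with few quadratic equations in many variables are tractable \citep{Barvinok1993,Grigoriev2005}, and our algorithm follows the same principle. The source of hardness in our reduction is the lower bound of \citet{Chen2006} for independent sets.

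\medskip
{\bfseries Organization: }
Section \ref{s:dp} fixes the setting and says what counts as a sampler. Section \ref{s:tied} analyzes the mechanism when the sample eigenvalues are nearly tied. Section \ref{s:lower} uses this to prove the lower bounds, and Section \ref{s:upper} gives the matching algorithm. Section \ref{s:discussion} discusses the scope of the results.

\section{Differential Privacy and Functional Principal Components}\label{s:dp}

Let $\mcH$ be a real separable Hilbert space of infinite dimension. A database $X$ consists of $n$ records in the unit ball of $\mcH$, and two databases are \emph{adjacent} if they differ in one record. We write $S=\sum_i X_i\otimes X_i$, so that the exponent in \eqref{eq:mech} is $\frac\ep2\tr(SP)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert--Schmidt norm.

\begin{defn}[Differential Privacy: \citealp{Dwork2006}]
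A family of probability measures $\{\mu_X\}$ is $\ep$-DP if $\mu_X(\mathcal A)\le e^\ep\mu_{X'}(\mathcal A)$ for every measurable $\mathcal A$ and all adjacent $X,X'$.
\end{defn}

The family \eqref{eq:mech} is $\ep$-DP for every $\Sigma$ \citep[Theorem 4.1]{Awan2019}. Rescaling $\Sigma$ does not change the law of a span, so we take $\tr\Sigma=1$. Let $b_1,b_2,\dots$ be an orthonormal eigenbasis, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Note that $\sigma_j\le1/j$.

\begin{defn}[Admissible Covariance]
The operator $\Sigma$ is \emph{admissible} if
\begin{enumerate}
\item there is an integer $\alpha$ with $\sigma_j\ge(j+1)^{-\alpha}$ for all $j$;
\item $\sigma_j$ can be computed to within $\delta$ in time polynomial in $j$ and $1/\delta$.
\end{enumerate}
\end{defn}

Examples include Brownian motion, the Brownian bridge, Sobolev-type covariances, and the choice $\sigma_j\propto j^{-3}$ from the simulations of \citet{Awan2019}. From now on an admissible $\Sigma$ and a rational $\ep>0$ are fixed, and constants may depend on them.

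We collect the $k$ Gaussian draws as the columns of an operator $Z:\RR^k\to\mcH$, so that the projection onto their span is $Z(Z^*Z)^{-1}Z^*$. Under the base measure, $\mathrm E\exp(\|Z\|_F^2/4)=\prod_j(1-\sigma_j/2)^{-k/2}\le2^{k/2}$. Hence
\begin{equation}\label{eq:tail}
\Pr(\|Z\|_F^2>s)\le 2^{k/2}e^{-s/4}.
\end{equation}

An algorithm receives records in $\vspan(b_1,\dots,b_d)$, as an $n\times d$ rational matrix of bit length $|X|\ge nd$, together with a rank $k\le d$. It is asked only for the leading block $\tP_{[d]}=(\langle b_i,\tP b_j\rangle)_{i,j\le d}$ of a draw. A larger block can be requested by padding $X$ with zeros.

\begin{defn}[Sampler]\label{def:sampler}
A randomized algorithm is a \emph{$(\delta,\beta)$-sampler} if, on every input, its output $\widehat P$ can be coupled with $\tP\sim\mu_X$ so that
\[
\Pr\big(\|\widehat P-\tP_{[d]}\|>\delta\big)\le\beta .
\]
A \emph{weak sampler} is a $(1/(4k^2),1/2)$-sampler.
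\end{defn}

For instance, any Markov chain that has come within $1/2$ of $\mu_X$ in total variation gives a weak sampler after rounding.

\begin{remark}\label{rem:bingham}
The law simulated in Section 5 of \citet{Awan2019} has density proportional to $\exp\{\frac\ep2\tr(V^\top(S-\Sigma^{-1})V)\}$ on orthonormal frames $V$ in a truncated basis. Unless the truncated $\Sigma$ is a multiple of the identity, this law changes when $\Sigma$ is rescaled, whereas \eqref{eq:mech} does not. So conditioning on orthonormality changes the base measure. Our results are about \eqref{eq:mech}.
\end{remark}

\section{Exponential Mechanism with Nearly Tied Eigenvalues}\label{s:tied}

For symmetric $D\times D$ matrices $B$ and $H$, define on the rank $k$ projections of $\RR^D$ the function
\begin{equation}\label{eq:G}
G(P)=\tr(BP)+\|PHP\|_F^2 .
\end{equation}
Although the objective of the mechanism is linear in $P$, the next result shows that a suitable database makes it maximize $G$.

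\begin{thm}[Effective Objective]\label{thm:embed}
There is a constant $L_0$ with the following property. Let $1\le k<D$, let $B,H$ be rational symmetric $D\times D$ matrices of norm at most $1$, and let $L\ge\max(D,L_0)$ be an integer. In time polynomial in $L$ and the length of $B,H$, one can compute a database $X$ with $|X|\le L^{O(1)}$ and, to any inverse polynomial accuracy, an isometry $U:\RR^D\to\vspan(b_1,\dots,b_d)$, such that the following holds. With probability at least $1-e^{-L}$ over $\tP\sim\mu_X$, there is a rank $k$ projection $P$ of $\RR^D$ with
\[
\|\tP-UPU^*\|\le1/L\qquad\text{and}\qquad G(P)\ge\max G-1/L .
\]
\end{thm}

\begin{proof}
An approximate diagonalization moves $H$ by at most $L^{-3}$, keeping $\|H\|\le1$, and so moves $G$ by at most $2L^{-2}$. It therefore suffices to treat $H=\diag(h_1,\dots,h_D)$ and to obtain $G(P)\ge\max G-1/(2L)$. Put $w=L^{-3}$.

\medskip\noindent\emph{Step 1: the subspace.}
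Let $\lambda=2(D+1)^\alpha$ and $d=2\lambda+D$. For $a\le D$ we have $1/\sigma_a\le\lambda/2$ and $1/\sigma_{2\lambda+a}\ge2\lambda$. So the plane spanned by $b_a$ and $b_{2\lambda+a}$ contains a unit vector $f_a$ with
\[
\langle f_a,\Sigma^{-1}f_a\rangle=\lambda(1+wh_a).
\]
Let $U$ have columns $f_1,\dots,f_D$, and let $f_a'$ be a unit vector orthogonal to $f_a$ in the same plane. The $f_a'$ and the unused $b_j$ form an orthonormal basis of the orthogonal complement of the range of $U$.

Let $Y$ be the array of coordinates of $Z$ in this basis. Under the base measure its rows are independent $N(0,s_jI_k)$, where $\sum_js_j\le1$, and the $s_j$ include all but $2D$ of the $\sigma_j$. Conditioning within each plane shows that, given $Y$, the columns of $U^*Z-RY$ are independent $N(0,\lambda^{-1}(I+wH)^{-1})$. Here $R$ is a fixed operator with $\|R\|\le1/\sigma_d\le(d+1)^\alpha$.

\medskip\noindent\emph{Step 2: the database.}
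Let $t=L^{c}$, where the integer $c$ is fixed in Step 3. We take $L_0$ large enough that $\log t\le L$, and the implied constants in Steps 2--4 do not depend on $c$. Define
\[
\Psi(u)=\sum_j\log(1+us_j),\qquad N=\sum_j\frac{ts_j}{1+ts_j},\qquad \chi(\tau)=\tau+\frac{\Psi(t/\tau)}N\quad(\tau>0).
\]
Counting the $j$ with $ts_j\ge1$ gives $\frac12t^{1/\alpha}-D-1\le N\le t$. The function $u\Psi'(u)$ is increasing and equals $N$ at $u=t$. Hence $\Psi(t)\le1+N\log t$ and $\chi(1)=O(L)$.

Differentiating term by term gives $\chi'(1)=0$ and
\[
\chi''(\tau)=\frac1N\sum_j\big\{\tau^{-2}-(\tau+ts_j)^{-2}\big\}.
\]
Thus $\chi$ is convex, $\kappa:=\chi''(1)$ lies in $[1,2]$, and $|\chi'''|\le96$ on $[1/2,\infty)$. By convexity and Taylor's theorem, uniformly for $|z|\le1$,
\begin{equation}\label{eq:scalar}
\min_{\tau>0}\{\chi(\tau)+wz\tau\}=\chi(1)+wz-\frac{w^2z^2}{2\kappa}+O(w^3),
\end{equation}
and $\tau=1-wz/\kappa$ attains the minimum up to $O(w^3)$.

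We choose the database so that
\begin{equation}\label{eq:data}
\ep S=U(tqI+A)U^*,\qquad q=\frac N\lambda,\qquad A=N\Big(wH+\frac{w^2}{2\kappa}B\Big).
\end{equation}
Here $\|A\|\le N\le tq$. To realize \eqref{eq:data}, let $n_0$ be an integer between $4tq/\ep$ and $4tq/\ep+2$, and take $n_0$ copies of each column of $(\ep n_0)^{-1/2}U(tqI+A)^{1/2}$. Each record has squared norm at most $1/2$.

For a $D\times k$ matrix $V$ with orthonormal columns and a $k\times k$ matrix $T\succ0$, write
\[
P=VV^\top,\qquad C=V^\top HV,\qquad \Phi(V,T)=\tr\chi(T)+w\tr(CT).
\]
We claim that
\begin{equation}\label{eq:matrix}
\inf_{T\succ0}\Phi(V,T)-\frac{\tr(AP)}N=k\chi(1)-\frac{w^2}{2\kappa}G(P)+O(kw^3),
\end{equation}
and that $T=I-wC/\kappa$ attains the infimum up to the same error. For the lower bound, work in an eigenbasis of $T$, apply \eqref{eq:scalar} with $z=C_{ii}$, and use $\sum_iC_{ii}^2\le\tr C^2=\|PHP\|_F^2$. For the upper bound, evaluate $\Phi$ at $I-wC/\kappa$ in an eigenbasis of $C$.

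\medskip\noindent\emph{Step 3: a change of variables.}
Put $T=Z^*Z/q$ and $\Theta=\tr(T^{-1}Y^*Y)$. Take the polar decomposition $U^*Z=\sqrt q\,VQ^{1/2}$, so that $Q=T-Y^*Y/q$. Then $U^*\tP U=VQ^{1/2}T^{-1}Q^{1/2}V^\top$. With $P=VV^\top$, this gives
\begin{equation}\label{eq:close}
0\preceq U^*\tP U\preceq P,\qquad\tr(P-U^*\tP U)=\Theta/q,\qquad\|\tP-UPU^*\|_F^2=2\Theta/q .
\end{equation}
Up to a constant factor, the weight in \eqref{eq:mech} is therefore
\begin{equation}\label{eq:weight}
\omega=\exp\big\{-\tfrac12t\Theta+\tfrac12\tr(AU^*\tP U)\big\}\le\exp\{-t\Theta/2+kN/2\}.
\end{equation}
For an event $\mathcal A$, let $\mass(\mathcal A)$ be the expectation of $\omega1_{\mathcal A}$ under the base measure. The mechanism gives $\mathcal A$ probability $\mass(\mathcal A)/\mass(\text{all})$.

We use the Jacobian of the polar decomposition \citep[Theorem 2.1.14]{Muirhead1982}, and then shift from $Q$ to $T$ with $Y$ fixed. This yields
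\begin{equation}\label{eq:mass}
\mass(\mathcal A)=c_*\int_{\mathcal A\cap\{Q\succ0\}}(\det Q)^{(D-k-1)/2}\,e^{-\mathcal E/2}\;dV\,dT\,\mathcal N(dY),
\end{equation}
where $dV$ is the uniform probability on frames, $\mathcal N$ is the base law of $Y$, and
\[
\mathcal E=\lambda\|(I+wH)^{1/2}(U^*Z-RY)\|_F^2+t\Theta-\tr(AU^*\tP U).
\]
The constant is $c_*=(N/2)^{Dk/2}\det(I+wH)^{k/2}/\Gamma_k(D/2)$, with $\Gamma_k$ the multivariate gamma function, so $|\log c_*|=O(L^3)$.

We compare $\mathcal E$ with
\[
\mathcal E_0=N\tr\{(I+wC)T\}+t\Theta-\tr(AP).
\]
Let $K=\lambda L^3$ and $\Omega=\{\tr T\le K\}$. On $\Omega$ we have $\|Y\|_F^2\le K\Theta$ and $\|U^*Z\|_F^2\le qK$. Also
\[
\lambda\|(I+wH)^{1/2}U^*Z\|_F^2=N\tr\{(I+wC)T\}-\lambda\tr\{(I+wC)Y^*Y\}.
\]
Expanding the square in $\mathcal E$ and using \eqref{eq:close}, we get on $\Omega$
\begin{equation}\label{eq:error}
|\mathcal E-\mathcal E_0|\le2\lambda K\Theta+4K\|R\|\sqrt{\lambda N\Theta}+2\lambda K\|R\|^2\Theta+\lambda\Theta\le\theta\,(N+t\Theta),
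\end{equation}
where $\theta=L^{c_1}t^{-1/2}$ and $c_1$ depends only on $\alpha$. We now fix $c$ so large that
\[
\theta\le L^{-10},\qquad N\ge\max(L^{11},8\lambda L),\qquad t\ge2\lambda L^5 .
\]

\medskip\noindent\emph{Step 4: comparing masses.}
For fixed $T$, the integral over $Y$ is Gaussian:
\begin{equation}\label{eq:gauss}
\int e^{-(1\pm\theta)t\Theta/2}\,\mathcal N(dY)=\exp\big\{-\tfrac12\tr\Psi\big((1\pm\theta)tT^{-1}\big)\big\}.
\end{equation}
Since $\Psi$ is concave and $\Psi(0)=0$, we have $\Psi((1-\theta)u)\ge(1-\theta)\Psi(u)$ and $\Psi((1+\theta)u)\le(1+\theta)\Psi(u)$. Note also that
\[
N\tr\{(I+wC)T\}+\tr\Psi(tT^{-1})=N\Phi(V,T),
\]
and that both terms on the left are nonnegative.

Let $\mathcal B=\Omega\cap\{G(P)<\max G-1/(2L)\}$. In \eqref{eq:mass}, apply \eqref{eq:error}, bound $\det Q$ by $K^k$, drop the condition $Q\succ0$, and integrate out $Y$. The range of $T$ has volume at most $(2K)^{k^2}$, so
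\[
\mass(\mathcal B)\le e^{O(L^3)+\theta N/2}\sup_{V,T}\exp\big\{-\tfrac12\big[(1-\theta)N\Phi(V,T)-\tr(AP)\big]\big\},
\]
where the supremum is over $T\succ0$ and $V$ with $G(P)<\max G-1/(2L)$. We have $\inf_T\Phi=O(L^2)$, and each of $kw^3$, $\theta L^2$ and $L^3/N$ is at most $L^{-8}$. So \eqref{eq:matrix} gives
\begin{equation}\label{eq:up}
\mass(\mathcal B)\le\exp\Big\{-\frac N2\Big[k\chi(1)-\frac{w^2}{2\kappa}\Big(\max G-\frac1{2L}\Big)-O(L^{-8})\Big]\Big\}.
\end{equation}

For the total mass, let $V_0$ span a maximizer of $G$, and let $T_0=I-wV_0^\top HV_0/\kappa$. Restrict \eqref{eq:mass} to
\[
\|V-V_0\|_F\le1/N,\qquad\|T-T_0\|_F\le1/N,\qquad\|Y\|_F^2\le2k .
\]
The first two conditions define a set of $dV\,dT$-measure at least $e^{-O(L^3)}$. On it, $I/2\preceq T\preceq2I$, so $\Omega$ holds, and $N\Phi(V,T)-\tr(AP)$ varies by $O(k)$. Since $q\ge8k$, the third condition gives $Q\succeq I/4$. That condition retains at least half of the integral \eqref{eq:gauss}, by Markov's inequality: the tilt only shrinks the covariance of $Y$, so $\|Y\|_F^2$ has tilted mean at most $k$. Using \eqref{eq:error} and \eqref{eq:matrix} again,
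\begin{equation}\label{eq:low}
\mass(\text{all})\ge\exp\Big\{-\frac N2\Big[k\chi(1)-\frac{w^2}{2\kappa}\max G+O(L^{-8})\Big]\Big\}.
\end{equation}

Now $w^2/(4\kappa L)\ge L^{-7}/8$ and $N\ge L^{11}$. Dividing \eqref{eq:up} by \eqref{eq:low} shows that $\mathcal B$ has probability at most $e^{-L^3}$ for large $L$.

Inequality \eqref{eq:low} also gives $\mass(\text{all})\ge e^{-O(NL^2)}$. The complement of $\Omega$ is $\{\|Z\|_F^2>NL^3\}$. By \eqref{eq:tail} and \eqref{eq:weight}, this event and $\{t\Theta>NL^3\}$ each have mass at most $e^{-NL^3/5}$, and hence probability at most $e^{-L^3}$. Outside these three events, $G(P)\ge\max G-1/(2L)$, and \eqref{eq:close} gives $\|\tP-UPU^*\|_F^2\le2\lambda L^3/t\le L^{-2}$.

\medskip\noindent\emph{Step 5: precision.}
Changing $\ep S$ by at most $1$ in trace norm changes every probability by a factor of at most $e$, and $3e^{1-L^3}\le e^{-L}$. So $U$, $N$, $\kappa$ and the records are needed only to accuracy $L^{-O(1)}$. The vectors $f_a$ are explicit functions of $\sigma_1,\dots,\sigma_d$. For $j_0\ge d$, the eigenvalues beyond $j_0$ contribute $t\sum_{j>j_0}\sigma_j+O(t^2/j_0)$ to $N$, and $2t\sum_{j>j_0}\sigma_j+O(t^2/j_0)$ to $N\kappa$. Since $\sum_{j>j_0}\sigma_j=1-\sum_{j\le j_0}\sigma_j$, admissibility lets us compute everything in polynomial time.
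\end{proof}

\begin{remark}
The number $N$ is the effective dimension of the Gaussian process at resolution $t$, and it plays the role of an inverse temperature. The curvature $\kappa$ lies in $[1,2]$ whatever the spectrum is. This is why one construction serves every admissible $\Sigma$.
\end{remark}

\section{Sampling: Lower Bounds}\label{s:lower}

We now show that near-maximizers of \eqref{eq:G} can encode large independent sets. The starting point is the following identity.

\begin{lemma}\label{lem:identity}
Let $W$ be a real square matrix, $H=(W+W^\top)/2$, and $P$ a rank $k$ projection. Then
\[
\tr(W^\top WP)-\|PHP\|_F^2=\min\sum_{i=1}^k\|(W-s_i)u_i\|^2,
\]
where the minimum is over orthonormal bases $u_1,\dots,u_k$ of the range of $P$ and real $s_1,\dots,s_k$.
\end{lemma}

\begin{proof}
The sum equals $\tr(W^\top WP)-\sum_i(2s_iu_i^\top Hu_i-s_i^2)$. The subtracted term is at most $\sum_i(u_i^\top Hu_i)^2\le\|PHP\|_F^2$. Equality holds when the $u_i$ are eigenvectors of $PHP$ and the $s_i$ are their eigenvalues.
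\end{proof}

\begin{example}
The left side in Lemma \ref{lem:identity} vanishes exactly when the range of $P$ is spanned by $k$ orthogonal eigenvectors of $W$. Given a graph, choose linearly independent vectors, one per vertex, that are orthogonal precisely for nonadjacent pairs. Let $W$ have these as eigenvectors, with distinct eigenvalues. The zeros are then the independent sets of size $k$.
\end{example}

In this example each component selects one vertex. To reach the exponent $k^2$, we instead let each \emph{pair} of components enforce one quadratic equation.

Fix a graph on the vertices $1,\dots,M$, with $M\ge2$ and adjacency matrix $\mathsf A$, and fix $1\le g\le M$. In this section $a\lesssim b$ means $a\le M^{O(1)}b$, with an absolute constant in the exponent. Put $p=1+gM$. Call $y\in\RR^p$ a \emph{codeword} if
\[
y=\pm(g+1)^{-1/2}(1,e_{j_1},\dots,e_{j_g})
\]
for distinct, pairwise nonadjacent vertices $j_1,\dots,j_g$. Here $e_j$ is the $j$th standard basis vector of $\RR^M$.

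\begin{lemma}\label{lem:quadratic}
One can construct in polynomial time $4g+1$ symmetric $p\times p$ matrices $J_l$, with $\|J_l\|\lesssim1$, such that:
\begin{enumerate}
\item every codeword satisfies $y^\top J_ly=0$ for all $l$;
\item if $y$ is a unit vector with $|y^\top J_ly|\le\zeta$ for all $l$, and $\zeta$ is below a fixed negative power of $M$, then $y$ is at distance $\lesssim\sqrt\zeta$ from a codeword.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=(y_0,y^1,\dots,y^g)$ with $y^i\in\RR^M$, and let $m_i=\sum_jjy^i_j$. For each $i$, take the four quadratic forms
\[
\sum_j(y^i_j)^2-y_0^2,\qquad\sum_jj(y^i_j)^2-y_0m_i,\qquad\sum_jj^2(y^i_j)^2-m_i^2,\qquad y_0\sum_jy^i_j-y_0^2 .
\]
The last form is $\sum_{i<i'}(y^i)^\top(I+\mathsf A)y^{i'}$. All of these vanish at a codeword.

For the second claim, summing the first form over $i$ gives $y_0^2\ge1/(2g+2)$. Divide $y$ by $y_0$. All the forms are still $\lesssim\zeta$ in absolute value, and $|m_i|\lesssim1$. Combining the first three forms gives
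\[
\sum_j(j-m_i)^2(y^i_j)^2\lesssim\zeta .
\]
Let $j_i$ be a vertex nearest to $m_i$. Every other $j$ has $|j-m_i|\ge1/2$, so $|y^i_j|\lesssim\sqrt\zeta$. The fourth form then gives $\|y^i-e_{j_i}\|\lesssim\sqrt\zeta$.

The last form is now at distance $\lesssim\sqrt\zeta$ from the number of pairs $i<i'$ for which $j_i$ and $j_{i'}$ are equal or adjacent. This integer must be zero. Rescaling $y$ to unit length finishes the proof.
\end{proof}

Let $k$ be the least integer with $k(k-3)/2\ge4g+1$ and $k\geq 5$. Then $k=O(\sqrt g)$ and $g+1\le k^2/8$. Put $\gamma=1/(16k)$ and $D=k(1+p)$. We view $\RR^D$ as a sum of $k$ blocks $\RR\oplus\RR^p$, and write $\iota_a$ for the inclusion of block $a$. For a codeword $y$, let
\[
v(y)=\frac{(1,\sqrt\gamma\,y)}{\sqrt{1+\gamma}},\qquad P(y)=\bigoplus_{a=1}^kv(y)v(y)^\top .
\]

\begin{lemma}\label{lem:gadget}
One can construct in polynomial time rational symmetric matrices $B,H$ of norm at most $1$, and a number $\xi\ge M^{-O(1)}$, with the following property. If the graph has an independent set of size $g$, then every rank $k$ projection with $G(P)\ge\max G-\xi$ satisfies $\|P-P(y)\|\le1/(10k^2)$ for some codeword $y$.
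\end{lemma}

\begin{proof}
\emph{Construction.} Arrange the $k$ blocks in a cycle. Define a symmetric block matrix $\mathbf J$ with zero diagonal blocks as follows. For neighbors $a,b$ on the cycle, put $\mathbf J_{ab}=(-\gamma)\oplus I_p$. Each of the other $k(k-3)/2$ pairs receives a block $0\oplus J_l$, with every $l$ used at least once.

Choose $\eta\ge M^{-O(1)}$ with $\eta\|\mathbf J\|\le1/(40k^2)$, and let $F=(I+\eta\mathbf J)^{1/2}$. Then $\|F-I\|\le1/(40k^2)$, the map $F$ is isometric on each block, and
\begin{equation}\label{eq:gram}
\langle F\iota_av,F\iota_bv'\rangle=\eta\,v^\top\mathbf J_{ab}v'\qquad(a\ne b).
\end{equation}
Let $E$ multiply block $a$ by the number $a$, and put $W=FEF^{-1}$. Let $\Pi$ be the projection that deletes the first coordinate of every block. For $\rho$ a sufficiently small fixed power of $1/M$, define
\[
\ell(P)=\min\sum_{i=1}^k\Big\{\|(W-s_i)u_i\|^2+\rho\|\Pi F^{-1}u_i\|^2\Big\},
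\]
with the minimum taken as in Lemma \ref{lem:identity}. The second terms add up to $\rho\tr(F^{-1}\Pi F^{-1}P)$ in every basis. So by that lemma, $\ell=-25k^2G$ for
\[
H=\frac{W+W^\top}{10k},\qquad B=-\frac{W^\top W+\rho F^{-1}\Pi F^{-1}}{25k^2}.
\]
Both matrices have norm at most $1/2$. Take $\xi=\rho^2/(50k^2)$, and round $B$ and $H$ so that $G$ moves by at most $\xi/2$. Then $G(P)\ge\max G-\xi$ implies $\ell(P)\le\min\ell+\rho^2$.

\medskip\noindent\emph{An upper bound on the minimum.}
If $y$ is a codeword, then $v(y)^\top\mathbf J_{ab}v(y)=0$ for all $a\ne b$. By \eqref{eq:gram}, the vectors $F\iota_av(y)$ are orthonormal eigenvectors of $W$. Hence $\min\ell\le\rho k\gamma/(1+\gamma)$. It remains to study projections with
\begin{equation}\label{eq:near}
\ell(P)\le\rho\Big(\frac{k\gamma}{1+\gamma}+\rho\Big)\le\rho .
\end{equation}
Let $u_i,s_i$ attain the minimum defining $\ell(P)$.

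\medskip\noindent\emph{Each block receives one vector.}
By \eqref{eq:near}, $\|(E-s_i)F^{-1}u_i\|\le2\sqrt\rho$. Let $a(i)$ be a block index nearest to $s_i$. Every other index is at least $1/2$ from $s_i$, so $F^{-1}u_i$ lies within $4\sqrt\rho$ of block $a(i)$. Since $F$ is isometric on that block,
\[
F^{-1}u_i=\iota_{a(i)}v_i+O(\sqrt\rho)
\]
for a unit vector $v_i=(c_i,x_i)\in\RR\oplus\RR^p$. Changing the sign of $u_i$ if needed, we take $c_i\ge0$. Using \eqref{eq:near} again,
\begin{equation}\label{eq:budget}
\sum_i\|x_i\|^2\le\frac{k\gamma}{1+\gamma}+O(k\sqrt\rho)\le\frac18 .
\end{equation}
If $a(i)=a(i')$ for some $i\ne i'$, then $\langle u_i,u_{i'}\rangle\ge\frac78-\frac18-O(\sqrt\rho)>0$, which is impossible. So we may relabel to have $a(i)=i$. Orthogonality and \eqref{eq:gram} now give
\begin{equation}\label{eq:bilinear}
|v_a^\top\mathbf J_{ab}v_b|\lesssim\sqrt\rho\qquad(a\ne b).
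\end{equation}

\medskip\noindent\emph{All blocks receive nearly the same vector.}
For neighbors $a,b$ on the cycle, $v_a^\top\mathbf J_{ab}v_b=\langle x_a,x_b\rangle-\gamma c_ac_b$. Since $c_a^2=1-\|x_a\|^2$,
\[
\|x_a-x_b\|^2-\gamma(c_a-c_b)^2=(1+\gamma)(\|x_a\|^2+\|x_b\|^2)-2\gamma-2v_a^\top\mathbf J_{ab}v_b .
\]
Sum this over the $k$ edges of the cycle. By \eqref{eq:budget} and \eqref{eq:bilinear}, the right side sums to $\lesssim\sqrt\rho$. On the left side, $|c_a-c_b|\le\|x_a-x_b\|$, because $c_a^2-c_b^2=\|x_b\|^2-\|x_a\|^2$ and $c_a+c_b\ge\|x_a\|+\|x_b\|$. Therefore
\[
(1-\gamma)\sum_{\text{edges }ab}\|x_a-x_b\|^2\lesssim\sqrt\rho,
\]
and $\|v_a-v_1\|\lesssim\rho^{1/4}$ for every $a$.

\medskip\noindent\emph{That vector encodes a codeword.}
By \eqref{eq:bilinear}, we now have $|v_1^\top\mathbf J_{ab}v_1|\lesssim\rho^{1/4}$ for all $a\ne b$. An edge of the cycle gives $\big|\|x_1\|^2-\gamma/(1+\gamma)\big|\lesssim\rho^{1/4}$. The other pairs show that $x_1/\|x_1\|$ satisfies the hypothesis of Lemma \ref{lem:quadratic} with $\zeta\lesssim\rho^{1/4}$. So there is a codeword $y$ with $\|v_a-v(y)\|\lesssim\rho^{1/8}$ for all $a$.

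It follows that $\|P-FP(y)F\|\lesssim\rho^{1/8}$. Also $\|FP(y)F-P(y)\|\le3/(40k^2)$. None of the implied powers of $M$ depends on $\rho$, so the claim holds once $\rho$ is a small enough fixed power of $1/M$.
\end{proof}

The \emph{randomized Exponential Time Hypothesis} (rETH) asserts that for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. \citet{Chen2006} showed that if independent sets of size $g$ in $M$-vertex graphs can be detected in time $f(g)M^{o(g)}$, for a computable $f$, then 3-SAT can be solved in subexponential time; see also \citet[Theorem 14.21]{Cygan2015}. Their reduction is deterministic, so a randomized algorithm with that running time would refute rETH.

\begin{thm}[Hardness of Sampling]\label{thm:lower}
Fix any admissible $\Sigma$ and any $\ep>0$.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{RP}$, no weak sampler for \eqref{eq:mech} runs in time polynomial in $|X|$ and $k$.
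\item Unless rETH fails, no weak sampler for \eqref{eq:mech} runs in time $f(k)|X|^{o(k^2)}$, for any computable $f$.
\end{enumerate}
\end{thm}

\begin{proof}
Given a graph and a number $g$, construct $B,H,\xi$ by Lemma \ref{lem:gadget}. Apply Theorem \ref{thm:embed} with $L=\lceil\max(D,L_0,1/\xi,100k^2)\rceil$. This produces a database with $|X|\le M^{O(1)}$, where the exponent does not depend on $g$. (The construction uses $\ep$ only to inverse polynomial accuracy.) Run the weak sampler with rank $k$ to get $\widehat P$, and compute $U^*\widehat PU$ to within $1/L$.

Suppose the graph has an independent set of size $g$. With probability at least $1/2-e^{-L}\ge1/3$, the computed matrix is within
\[
\frac1{4k^2}+\frac2L+\frac1{10k^2}<\frac1{2k^2}
\]
of $P(y)$ for some codeword $y$. In the first row of $P(y)$, the entry belonging to the coordinate $y^i_j$ is zero unless $j=j_i$. For $j=j_i$, its absolute value is
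\[
\frac{\sqrt\gamma}{(1+\gamma)\sqrt{g+1}}\ge\frac{\sqrt8}{5k^{3/2}}\ge\frac1{k^2}.
\]
So the entries of largest absolute value, one for each $i$, identify $j_1,\dots,j_g$. We accept only if these vertices are distinct and independent, so a graph with no such set is never accepted.

A constant number of repetitions gives a one-sided bounded-error algorithm for Independent Set. Under the first hypothesis on the sampler it runs in polynomial time. Under the second it runs in time $f'(g)M^{o(g)}$ for a computable $f'$, because $k^2=O(g)$.
\end{proof}

\begin{remark}
Truncating the basis does not remove the difficulty when the truncation level is part of the input. The proof of Theorem \ref{thm:embed} uses the lower bound on $\sigma_j$ only for $j\le\max(d,t^{1/\alpha})$. It therefore applies to $\Sigma$ truncated at that polynomial level, with $N$ and $\kappa$ computed from the truncated spectrum. In this finite dimensional setting, \eqref{eq:mech} with $\ep=\vartheta/(1+\vartheta)$ is also the posterior of $P$ in the spiked model $X_i\sim N(0,I+\vartheta P)$ under the prior $\nu_\Sigma$. The same worst-case lower bounds hold for that posterior.
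\end{remark}

\section{Sampling continued: A Matching Algorithm}\label{s:upper}

The weight in \eqref{eq:mech} depends on $Z$ only through the two $k\times k$ matrices $Z^*Z$ and $Z^*SZ$. A Fourier expansion in their $k(k+1)$ entries reduces sampling to Gaussian integrals.

\begin{thm}[Sampler]\label{thm:upper}
Fix any admissible $\Sigma$ and any $\ep>0$. For $0<\delta<1/2$, there is a $(\delta,\delta)$-sampler for \eqref{eq:mech} that runs in time $(|X|/\delta)^{O(k^2)}$.
\end{thm}

\begin{proof}
In this proof, ``polynomial'' means bounded by a power of $|X|/\delta$ whose exponent does not depend on $k$. Put
\[
u=\ep n+\log(100/\delta),\qquad\delta'=\frac\delta{100(1+\ep n)} .
\]
We use the following fact twice. Let $\omega_1,\omega_2$ be weights with values in $[1,e^{\ep n/2}]$. Suppose $|\log\omega_1-\log\omega_2|\le\delta/50$ outside an event of base probability at most $3e^{-u}$. Then the two tilted laws differ in total variation by at most $\mathrm E|\omega_1-\omega_2|/\mathrm E\omega_1\le\delta/10$.

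\medskip\noindent\emph{Step 1: finitely many coordinates.}
Let $Z_m$ be the first $m$ rows of $Z$ in the eigenbasis, and let $m_0=\lceil(1+\sqrt k+\sqrt{2u})^2\rceil$. With probability at least $1-e^{-u}$, the smallest singular value of an $m_0\times k$ standard Gaussian matrix is at least $\sqrt{m_0}-\sqrt k-\sqrt{2u}\ge1$ \citep[Theorem II.13]{Davidson2001}. On that event, $Z_m^\top Z_m\succeq\sigma_{m_0}I$ for all $m\ge m_0$.

Let $\tau=\sum_{j>m}\sigma_j$. We have $\sum_{j>m}\sigma_j^2\le1/m$. Bernstein's inequality, applied to each entry, gives with probability at least $1-e^{-u}$
\[
\|Z^*Z-Z_m^\top Z_m-\tau I\|=O\big(k(u+\log k)/\sqrt m\big).
\]
Choose a polynomial $m\ge\max(d,m_0)$ that makes this at most $\delta'\sigma_{m_0}$, and define
\[
P'=Z_d(Z_m^\top Z_m+\tau I)^{-1}Z_d^\top .
\]
Always $0\preceq P'\preceq I$. On the two events above, both $Z_d(Z^*Z)^{-1}$ and $Z_d(Z_m^\top Z_m+\tau I)^{-1}$ have norm at most $\sigma_{m_0}^{-1/2}$. The resolvent identity then gives $\|P'-\tP_{[d]}\|\le\delta'$. Under the mechanism, the two events fail with probability at most $2e^{-u+\ep n/2}\le\delta/50$.

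By the fact above, replacing the weight by $\exp\{\frac\ep2\tr(SP')\}$ costs $\delta/10$ in total variation. The new weight depends only on $Z_m$.

\medskip\noindent\emph{Step 2: a trigonometric polynomial.}
Let $r=k(k+1)$. Let $y(Z_m)\in\RR^r$ list the entries on and above the diagonal of $Z_m^\top Z_m$ and $Z_d^\top SZ_d$. By \eqref{eq:tail}, $\|Z_m\|_F^2\le4(k+u)$ outside an event of base probability $e^{-u}$. On this ball, $y(Z_m)\in[-b,b]^r$ with $b=\lceil4n(k+u)\rceil$.

For symmetric $Q,Q'$, let $h(Q,Q')$ be $\frac\ep2\tr\{(Q_++\tau I)^{-1}Q'\}$ clipped to $[0,\ep n/2]$, where $Q_+$ is the positive part of $Q$. Then $h(y(Z_m))=\frac\ep2\tr(SP')$. Since $\tau\ge\sigma_{m+1}$, the function $h$ has a polynomial Lipschitz constant on $[-2b,2b]^r$.

For an integer $v$, let $\mathcal G$ consist of $v+1$ points of $[-2b,2b)$, equally spaced modulo $4b$. The function $\cos^{2v}(\pi s/(4b))$ is a trigonometric polynomial of degree $v$ and period $4b$, so its translates by $\mathcal G$ have a constant sum. That sum is at least $1$. Divide by it to get a kernel $\phi$, and put
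\[
\mathcal F(y)=\sum_{z\in\mathcal G^r}e^{h(z)}\prod_{l=1}^r\phi(y_l-z_l).
\]
This is a weighted average of values of $e^h$, so $1\le\mathcal F\le e^{\ep n/2}$ everywhere.

For $y\in[-b,b]^r$ and $0<s\le b$, the points $z$ with $\|z-y\|_\infty>s$ carry total weight at most $r(v+1)\exp\{-v(\pi s/(4b))^2\}$. Choose an inverse polynomial $s$ so that $h$ varies by at most $\delta/200$ over that distance. Then choose a polynomial $v$ so that this weight is at most $e^{-u}/2$. We obtain $|\log\mathcal F-h|\le\delta/50$ on $[-b,b]^r$. Replacing the weight by $\mathcal F(y(Z_m))$ therefore costs another $\delta/10$.

\medskip\noindent\emph{Step 3: sequential sampling.}
The function $\mathcal F$ is a sum of $(2v+1)^r$ complex exponentials. Their coefficients have modulus at most $e^{\ep n/2}$ and can be computed in time $(|X|/\delta)^{O(r)}$. Each coordinate of $y(Z_m)$ is a quadratic form in $x=\mathrm{vec}(Z_m)$. So the unnormalized density of $x$ is an explicit linear combination of $(2v+1)^r$ functions
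\[
\exp\{-\tfrac12x^\top(\Lambda+i\Lambda')x\},
\]
where $\Lambda$ is the diagonal base precision and $\Lambda'$ is real symmetric.

Any set of coordinates can be integrated out of such a function in closed form, by completing the square one coordinate at a time. Every pivot has positive real part. Hence the conditional distribution function of $x_j$ given $x_1,\dots,x_{j-1}$ is a ratio of explicit sums of $(2v+1)^r$ terms. We draw the $mk$ coordinates in turn, inverting these functions by bisection, and output $P'$.

It remains to account for precision. Replace $\sigma_1,\dots,\sigma_m$ and $\tau$ by rationals with a small inverse polynomial relative error. On the ball of Step 2 this changes the log density and $P'$ by at most $\delta/100$, and the complement of the ball keeps base probability $O(e^{-u})$.

Each conditional density is a Gaussian density times a factor in $[e^{-\ep n/2},e^{\ep n/2}]$. On the ball, the derivatives of that factor are at most exponential in a polynomial, and so is the number of terms. Polynomially many bits therefore make the accumulated rounding error at most $\delta/10$, both in distance and in probability. The algorithm may stop with an arbitrary output if it leaves the ball.

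The errors add up to less than $\delta$. The running time is $(|X|/\delta)^{O(r)}$ with $r=k(k+1)$.
\end{proof}

\begin{remark}
In exact arithmetic, the law of Step 2, conditioned on the ball, is itself $(\ep+\delta)$-DP. Each record contributes a term in $[0,\ep/2]$ to $\frac\ep2\tr(SP')$, and $\log\mathcal F$ is within $\delta/50$ of this quantity on the ball. The parameters $m$, $\tau$ and $b$ depend only on $n,d,k,\ep,\delta$ and $\Sigma$.
\end{remark}

\section{Discussion}\label{s:discussion}

For every admissible Gaussian process, Theorems \ref{thm:lower} and \ref{thm:upper} show that the worst-case cost of the exponential mechanism for FPCA has exponent $\Theta(k^2)$, assuming rETH. The base measure is usually chosen for the smoothness it imposes, but it also affects whether the mechanism can be run. In particular, unless $\mathrm{NP}=\mathrm{RP}$, no efficiently simulated Markov chain for \eqref{eq:mech} has a burn-in that is polynomial in $|X|$ and $k$ on all databases, even from an efficiently computed start.

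The hard databases have nearly tied leading eigenvalues, and the mechanism may be much easier to sample when there is a large eigengap. They matter nonetheless, because a privacy proof that relies on closeness to \eqref{eq:mech} has to cover every database. The lower bounds concern this mechanism only. They say nothing against the Bingham law of Remark \ref{rem:bingham}, or against other private methods for FPCA with similar accuracy.

Admissibility excludes processes whose eigenvalues decay faster than every polynomial, such as those with a squared exponential kernel. For that kernel the effective dimension $N$ grows at most logarithmically, and our reduction is no longer polynomial. We leave open whether such base measures allow a sampler with running time $f(k)|X|^{O(1)}$.

\begin{thebibliography}{99}

\bibitem[Awan et~al.(2019)]{Awan2019}
Awan, J., Kenney, A., Reimherr, M., and Slavkovi\'c, A.
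Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1901.10864.

\bibitem[Barvinok(1993)]{Barvinok1993}
Barvinok, A.~I.
Feasibility testing for systems of real quadratic equations.
\emph{Discrete \& Computational Geometry}, 10:1--13, 1993.

\bibitem[Chaudhuri et~al.(2013)]{Chaudhuri2013}
Chaudhuri, K., Sarwate, A.~D., and Sinha, K.
A near-optimal algorithm for differentially-private principal components.
\emph{Journal of Machine Learning Research}, 14:2905--2943, 2013.

\bibitem[Chen et~al.(2006)]{Chen2006}
Chen, J., Huang, X., Kanj, I.~A., and Xia, G.
Strong computational lower bounds via parameterized complexity.
\emph{Journal of Computer and System Sciences}, 72(8):1346--1367, 2006.

\bibitem[Chikuse(1990)]{Chikuse1990}
Chikuse, Y.
The matrix angular central Gaussian distribution.
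\emph{Journal of Multivariate Analysis}, 33(2):265--274, 1990.

\bibitem[Cygan et~al.(2015)]{Cygan2015}
Cygan, M., Fomin, F.~V., Kowalik, {\L}., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[Davidson and Szarek(2001)]{Davidson2001}
Davidson, K.~R. and Szarek, S.~J.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pp.\ 317--366. Elsevier, 2001.

\bibitem[Dwork et~al.(2006)]{Dwork2006}
Dwork, C., McSherry, F., Nissim, K., and Smith, A.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, pp.\ 265--284, 2006.

\bibitem[Dwork et~al.(2009)]{Dwork2009}
Dwork, C., Naor, M., Reingold, O., Rothblum, G.~N., and Vadhan, S.
On the complexity of differentially private data release: efficient algorithms and hardness results.
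In \emph{ACM Symposium on Theory of Computing}, pp.\ 381--390, 2009.

\bibitem[Ge et~al.(2021)]{Ge2021}
Ge, R., Lee, H., Lu, J., and Risteski, A.
Efficient sampling from the Bingham distribution.
In \emph{Algorithmic Learning Theory}, 2021. arXiv:2010.00137.

\bibitem[Grigoriev and Pasechnik(2005)]{Grigoriev2005}
Grigoriev, D. and Pasechnik, D.~V.
Polynomial-time computing over quadratic maps I: sampling in real algebraic sets.
\emph{Computational Complexity}, 14:20--52, 2005.

\bibitem[Hoff(2009)]{Hoff2009}
Hoff, P.~D.
Simulation of the matrix Bingham--von Mises--Fisher distribution, with applications to multivariate and relational data.
\emph{Journal of Computational and Graphical Statistics}, 18(2):438--456, 2009.

\bibitem[Jauch et~al.(2021)]{Jauch2021}
Jauch, M., Hoff, P.~D., and Dunson, D.~B.
Monte Carlo simulation on the Stiefel manifold via polar expansion.
\emph{Journal of Computational and Graphical Statistics}, 30(3):622--631, 2021.

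\bibitem[Kapralov and Talwar(2013)]{Kapralov2013}
Kapralov, M. and Talwar, K.
On differentially private low rank approximation.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, pp.\ 1395--1414, 2013.

\bibitem[Lai et~al.(2024)]{Lai2024}
Lai, Z., Lim, L.-H., and Ye, K.
Grassmannian optimization is NP-hard.
arXiv:2406.19377, 2024.

\bibitem[Leake et~al.(2021)]{Leake2021}
Leake, J., McSwiggen, C.~S., and Vishnoi, N.~K.
Sampling matrices from Harish-Chandra--Itzykson--Zuber densities with applications to quantum inference and differential privacy.
In \emph{ACM Symposium on Theory of Computing}, 2021. arXiv:2011.05417.

\bibitem[McSherry and Talwar(2007)]{McSherry2007}
McSherry, F. and Talwar, K.
Mechanism design via differential privacy.
In \emph{IEEE Symposium on Foundations of Computer Science}, pp.\ 94--103, 2007.

\bibitem[Muirhead(1982)]{Muirhead1982}
Muirhead, R.~J.
\emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

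\bibitem[Power(2026)]{Power2026}
Power, S.
A complexity bound for the Kent--Ganeiber--Mardia sampler for the Bingham distribution.
arXiv:2608.20475, 2026.

\bibitem[Yun and Dudeja(2025)]{Yun2025}
Yun, Y. and Dudeja, R.
High-dimensional asymptotics of differentially private PCA.
arXiv:2511.07270, 2025.

\end{thebibliography}

\end{document}
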